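# Recovering the Leads of a Quantum Dot from the Distribution of Its Conductance Peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix theory gives the distribution of Coulomb blockade peak heights of a chaotic quantum dot in terms of the eigenvalues of the channel correlation matrices of its two leads. The inverse problem is solved here for tunneling through a single level, with Gaussian partial width amplitudes and two mutually uncorrelated leads. Each lead may have any finite number of correlated and non-equivalent channels. Within a given symmetry class, the peak distribution determines both channel numbers and both sets of eigenvalues, up to an exchange of the leads. There is exactly one exception, namely two one-channel leads with conserved time-reversal symmetry. We also find all cases in which a dot of orthogonal symmetry has the same peak distribution as a dot of unitary symmetry. Both results follow from a unique factorization theorem for sums of reciprocals of independent finite gamma convolutions.

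## I. Introduction

The conductance peaks of a weakly coupled quantum dot fluctuate strongly in height, because each peak samples a different chaotic wavefunction at the two contacts. The statistics of the wavefunctions is universal, but the contacts are not. The number of channels in a lead, their strengths and their correlations depend on tunnel barriers whose details are rarely known, and all of them affect the distribution $P(g)$ of the peak heights.

Jalabert, Stone and Alhassid [1] obtained $P(g)$ from random matrix theory for one-channel leads and for equivalent, uncorrelated channels. Point contacts were treated by supersymmetry in Refs. [2,3], and the one-channel distributions were observed in Refs. [4,5]. Alhassid and Lewenkopf [6] then solved the direct problem for arbitrary leads. They showed that when the two leads are uncorrelated, $P(g)$ depends only on the symmetry class and on the eigenvalues of the channel correlation matrices $M^l$ and $M^r$. Later extensions are reviewed in Ref. [7].

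To our knowledge the converse has not been considered: does $P(g)$ determine these eigenvalues? For the width distribution of one lead the answer is immediate, since the eigenvalues locate the singularities of its characteristic function. A peak height, however, mixes the two leads. It is not evident that one distribution can tell which channel belongs to which lead, or that a stronger coupling on one side cannot compensate for a weaker coupling on the other. Such a compensation does occur for two one-channel leads with time-reversal symmetry. This is Shepp's observation [8] that $xy/\sqrt{x^2+y^2}$ is Gaussian for independent centered Gaussians $x$ and $y$.

In this paper we prove that, in the model of Ref. [6], this is the only ambiguity besides the exchange of the leads. No genericity is assumed, so eigenvalues may be degenerate or common to both leads. The proof covers a sum of reciprocals of any number of independent widths, each a finite sum of gamma variables with arbitrary positive shapes and scales.

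The closest work we know in probability concerns inverse gamma and Student variables, which correspond to equivalent and uncorrelated channels. Witkovský [9] and Berg and Vignat [10] studied the distributions of their sums for odd numbers of degrees of freedom. Hansen and Tong [11] proved that independent Student components can be identified when an invertible linear image of the whole vector is observed. Here only one scalar is observed, and each summand carries an entire unknown spectrum.

The paper is organized as follows. Section II describes the model and states the result. Section III develops the analytic structure of the Laplace transform of an inverse width, and Section IV uses it to prove uniqueness. Section V discusses what the result implies for measurements, and its limits.

## II. Peak Heights and the Inverse Problem

When the temperature is large compared with the resonance widths and small compared with their spacing, a peak height is proportional to [12]

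$$
g=\frac{\Gamma^l\Gamma^r}{\Gamma^l+\Gamma^r},\qquad\text{so that}\qquad \frac1g=\frac1{\Gamma^l}+\frac1{\Gamma^r}. \tag{1}
$$

In the model of Ref. [6] the two widths are independent. The width of a lead with $\Lambda$ channels is $\Gamma=\boldsymbol\gamma^\dagger\boldsymbol\gamma$, where $\boldsymbol\gamma$ is a centered Gaussian vector with a positive definite correlation matrix $M$. The vector is real in the orthogonal ensemble (GOE, $\beta=1$) and complex in the unitary ensemble (GUE, $\beta=2$).

Let $w_1^2>\dots>w_n^2$ be the distinct eigenvalues of $M$, with multiplicities $m_c$. Diagonalizing $M$ gives

$$
\Gamma=\sum_{c=1}^n\frac{S_c}{\alpha_c^2},\qquad \alpha_c^2=\frac{\beta}{2w_c^2},\qquad t_c=\frac{\beta m_c}{2}, \tag{2}
$$

where the $S_c$ are independent gamma variables with densities $S^{t_c-1}e^{-S}/(t_c-1)!$. Factorials of non-integers are defined by Euler's gamma function.

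From now on a *lead* means any finite set of numbers $0<\alpha_1<\dots<\alpha_n$ and $t_1,\dots,t_n>0$, with the width $\Gamma=\sum_c S_c/\alpha_c^2$. Its *weight* is $\tau=\sum_ct_c$, which equals $\beta\Lambda/2$ for a physical lead. We call a lead *Porter-Thomas* if $n=1$ and $t_1=1/2$. This is the one-channel GOE lead.

**Theorem.** *Let $\Gamma_1,\dots,\Gamma_p$ be the independent widths of $p$ leads, and let $\Gamma'_1,\dots,\Gamma'_q$ be the independent widths of $q$ leads. The sums $\sum_i1/\Gamma_i$ and $\sum_j1/\Gamma'_j$ have the same distribution if and only if*

*(a) the leads that are not Porter-Thomas are the same in the two families, counted with multiplicity, and*

*(b) the sum of $\alpha_1$ over the Porter-Thomas leads is the same in the two families.*

Taking $p=q=2$ gives the answer for a dot.

**Corollary.** *Two dots with the same $\beta$, each with mutually uncorrelated leads, have the same $P(g)$ if and only if one of the following holds:*

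*(i) the spectra of $M^l$ and $M^r$, with multiplicities, agree up to an exchange of the leads;*

*(ii) $\beta=1$, all four leads have one channel, and $(M^l)^{-1/2}+(M^r)^{-1/2}$ is the same for both dots.*

The decay rates in the tail of $P(g)$ do not suffice to prove this. For non-degenerate spectra, the GUE formula of Ref. [6] is a sum of terms with decay rates $(\alpha^l_c+\alpha^r_d)^2$. These are unchanged when all $\alpha^l_c$ are increased and all $\alpha^r_d$ are decreased by the same amount. There are further coincidences: the pair of sets $\{1,2\},\{1,3,5\}$ gives the same six rates as the pair $\{1,4\},\{1,2,3\}$.

We work instead with the transform

$$
F(z)=\overline{\exp(-z^2/4\Gamma)},\qquad z>0, \tag{3}
$$

where the bar denotes the average. By uniqueness of the Laplace transform, the two sums in the theorem have the same distribution exactly when

$$
F_1\cdots F_p=F'_1\cdots F'_q. \tag{4}
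$$

Primes will always label a second lead or family and never a derivative. A Porter-Thomas lead has $F=e^{-\alpha_1z}$, by Eq. (5) below. Conditions (a) and (b) therefore imply (4), and it remains to prove the converse.

## III. The Transform of a Single Lead

We shall use two structures. The first is a decomposition of $F$ into waves of definite frequency, and the second is the monodromy of $F$ around $z=0$. The idea of combining them comes from differential Galois theory, where the first corresponds to the exponential torus [13]. Comparing extreme frequencies in a product goes back to Ritt's work on exponential sums [14]. No theorem of either theory is needed. The Bessel function formulas that we use can be found in Ref. [15].

### A. Contour Representation

The sum $S=\sum_cS_c$ is a gamma variable of shape $\tau$ and is independent of the ratios $S_c/S$. Hence $\Gamma=S/A^2$, where $A$ is independent of $S$ and $\alpha_1\le A\le\alpha_n$. Averaging over $S$ gives

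$$
F(z)=\overline{f_\tau(Az)},\qquad f_\tau(z)=\frac{2}{(\tau-1)!}\left(\frac z2\right)^{\tau}K_\tau(z). \tag{5}
$$

Thus $F$ continues analytically to the Riemann surface of $\log z$.

We write $z=e^{-i\pi/2}k$. For a function $f$ on this surface, $f^*$ denotes the analytic function that equals the complex conjugate of $f$ for $k>0$. Since $f_\tau(-ik)=\pi i\,(k/2)^\tau H^{(1)}_\tau(k)/(\tau-1)!$, we have

$$
F\to1,\qquad \operatorname{Im}F\simeq Ck^{2\tau}\qquad(k\to0^+), \tag{6}
$$

with a constant $C>0$.

Next we introduce

$$
L(\xi)=\overline{e^{\xi\Gamma}}=\prod_c\left(1-\xi/\alpha_c^2\right)^{-t_c}.
$$

Let $\mathcal C_c$ be a contour that comes from $+\infty$ below the real axis, crosses it between $\alpha_{c-1}^2$ and $\alpha_c^2$ (with $\alpha_0=0$), and returns to $+\infty$ above the axis. We continue $L$ along this contour from its principal branch in the lower half-plane and define

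$$
G_c(z)=\frac1{\pi i}\int_{\mathcal C_c}K_0(z\sqrt\xi)\,dL(\xi). \tag{7}
$$

Each $G_c$ continues to the whole Riemann surface if the distant parts of the contour are turned so that $z\sqrt\xi$ stays positive on them.

For $x>0$ and $0<\xi_0<\alpha_1^2$ we have the absolutely convergent Laplace inversion formula

$$
\frac{e^{-z^2/4x}}{x}=\frac1{\pi i}\int_{\xi_0-i\infty}^{\xi_0+i\infty}e^{\xi x}K_0(z\sqrt\xi)\,d\xi .
$$

We multiply by $x$, average over $x=\Gamma$ and fold the contour to the right. This gives $F=G_1$. Setting $G_{n+1}=0$, we obtain

$$
F=\sum_{c=1}^n\Phi_c,\qquad \Phi_c=G_c-G_{c+1}. \tag{8}
$$

### B. Decomposition into Frequencies

The lower parts of $\mathcal C_c$ and $\mathcal C_{c+1}$ cancel in $\Phi_c$. In the variable $u=\sqrt\xi$, what remains is a loop around a ray that leaves $\alpha_c$ into the upper half-plane. For $|\arg k|<\pi/2$ we may take this ray to be $u=\alpha_c+iy$, $y>0$. Watson's lemma for loop integrals then gives

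$$
|\Phi_c|\simeq\frac{\sqrt\pi}{(t_c-1)!}\left(\frac{\alpha_ck}2\right)^{t_c-1/2}\prod_{d\ne c}\left|1-\frac{\alpha_c^2}{\alpha_d^2}\right|^{-t_d}\qquad(k\to+\infty). \tag{9}
$$

In particular, no $\Phi_c$ vanishes identically.

We also need a bound in the half-plane $\operatorname{Re}k\ge1$. Let the loop consist of the circle $|u-\alpha_c|=\epsilon/|k|$, with $\epsilon$ small and fixed, and of the two sides of the ray outside this circle. On the loop, $|K_0(zu)|\le C|e^{iku}|$ and $|dL/du|\le C|k|^{t_c+1}$. Moreover, $|e^{ik(u-\alpha_c)}|$ is at most $e^\epsilon$ on the circle and at most $e^{-y}$ on the ray. It follows that $e^{-i\alpha_ck}\Phi_c$ and $e^{i\alpha_ck}\Phi_c^*$ are bounded by a power of $|k|$ for $\operatorname{Re}k\ge1$.

We therefore assign the frequency $\alpha_c$ to $\Phi_c$ and the frequency $-\alpha_c$ to $\Phi_c^*$. Let $\mathcal A$ be the complex algebra generated by these functions for all the leads in Eq. (4). It consists of analytic functions and so has no zero divisors. Let $\mathcal A_\lambda$ be the span of the products whose frequencies add up to $\lambda$. We claim that

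$$
\mathcal A=\bigoplus_\lambda\mathcal A_\lambda , \tag{10}
$$

so that every identity in $\mathcal A$ holds separately at each frequency.

Suppose that a finite sum $\sum_\lambda f_\lambda$ with $f_\lambda\in\mathcal A_\lambda$ vanishes, and let $\lambda_0$ be the smallest frequency with $f_{\lambda_0}\ne0$. For large $m$, the function $\psi=k^{-m}e^{-i\lambda_0k}f_{\lambda_0}$ is bounded for $\operatorname{Re}k\ge1$. Expressing it through the other $f_\lambda$ shows that $\psi(1+iy)$ decays exponentially as $y\to+\infty$. But a bounded analytic function in this half-plane that is not identically zero satisfies [16]

$$
\int_{-\infty}^{\infty}\frac{\log|\psi(1+iy)|}{1+y^2}\,dy>-\infty .
$$

This contradiction proves (10). A ratio of two elements of definite frequency is assigned the difference of their frequencies. When we compare frequencies in an identity containing such ratios, the denominators are understood to have been cleared.

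The top component of $F$ plays a special role, and we write

$$
a=\Phi_n,\qquad b=F-a,\qquad W=F^*-F. \tag{11}
$$

By (10), $W\neq0$. Every lead also satisfies

$$
aa^*\ne bb^*. \tag{12}
$$

For $n=1$ this holds because $b=0$. For $n\ge3$, the product $bb^*$ has the non-zero component $\Phi_{n-1}\Phi_1^*$ of positive frequency, whereas $aa^*$ has frequency zero. For $n=2$, Eq. (9) shows that $|b/a|$ tends to $0$ or $\infty$ if $t_1\ne t_2$, and to $(\alpha_2/\alpha_1)^{t_1+1/2}\ne1$ if $t_1=t_2$.

### C. Monodromy

We define $(Uf)(z)=f(e^{i\pi}z)$ and the phases

$$
\sigma=e^{2\pi i\tau},\qquad \rho_c=e^{2\pi i(t_c+\dots+t_n)}.
$$

If $f$ is real for $z>0$, the reflection principle gives $Uf=f^*$. Where $\mathcal C_c$ crosses the real axis, $L$ has the phase $e^{-i\pi(t_1+\dots+t_{c-1})}$. For $z>0$, the function $G_c$ is therefore this phase times a real function, and

$$
UG_c=(\rho_c/\sigma)\,G_c^*. \tag{13}
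$$

In particular $(U-1)F=W$.

To apply $U$ a second time, we fix $R>\alpha_n^2$ and split the contour at $\xi=R$. Beyond this point, the value of $L$ on the upper part of $\mathcal C_c$ is $\rho_c$ times its value on the lower part. Hence

$$
G_c=G_c^{\rm in}+(\rho_c-1)h,\qquad h=\frac1{\pi i}\int_R^\infty K_0(z\sqrt\xi)\,dL(\xi-i0), \tag{14}
$$

where $G_c^{\rm in}$ is an integral along a finite path. On a finite path we may use $(U-1)K_0=-\pi iI_0$ and $UI_0=I_0$ under the integral sign. Any such integral is therefore annihilated by $(U-1)^2$.

To continue $h$, we turn its ray of integration clockwise by $2\arg z$ and join the ray to $R$ along the circle $|\xi|=R$. At $\arg z=\pi$ the ray is back in place, and $L$ has been multiplied by $\sigma$. Thus

$$
(U-\sigma)h=h^\circ,\qquad h^\circ=\frac1{\pi i}\int_{|\xi|=R}K_0(e^{i\pi}z\sqrt\xi)\,dL(\xi),
$$

where $\arg\xi$ runs from $0$ to $-2\pi$. The function $I_0(z\sqrt\xi)$ is entire in $\xi$, so in $(U-1)h^\circ$ the circle can be deformed into the finite part of $\mathcal C_1$. This gives $(U-1)h^\circ=(U-1)G_1^{\rm in}$. Using (14) with $\rho_1=\sigma$, we find

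$$
W=(U-1)\left[h^\circ+(\sigma-1)h\right]=(U-1)^2h .
$$

Together with (14) and $(U-1)^2h^\circ=0$, this yields

$$
(U-1)^2G_c=(\rho_c-1)W,\qquad (U-\sigma)W=0. \tag{15}
$$

Let $V$ be the span of the $2n$ functions $\Phi_c,\Phi_c^*$ of one lead. By (13), $V$ is also spanned by the $G_c$ and $UG_c$. Eq. (15) then shows that $U$ maps $V$ into itself and that $(U-1)^2(U-\sigma)=0$ on $V$.

It is convenient to take the logarithm of $U$. A function $f$ is a generalized eigenvector of $U$ with eigenvalue $\mu\neq0$ exactly when $\mu^{-j}U^jf$ is a polynomial in $j=0,1,2,\dots$. We define $Df=\log(U/\mu)f$, which is the coefficient of $j$ in this polynomial. Since $U^j$ is multiplicative, products of generalized eigenvectors are generalized eigenvectors, and $D$ obeys the Leibniz rule on them. Such products span $\mathcal A$, so $D$ extends linearly to a derivation of $\mathcal A$.

For *integer weight* ($\sigma=1$) we have $D=(U-1)-\frac12(U-1)^2$ on $V$. Eqs. (13) and (15), with $F=G_1$ and $a=G_n$, give

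$$
\begin{gathered}
DF=W,\qquad DW=0,\\
Da=\kappa\,(b^*-b)+(1-\kappa)a^*-(1+\kappa)a,\qquad \kappa=\frac{1-\rho_n}2 .
\end{gathered}\tag{16}
$$

For *non-integer weight* ($\sigma\ne1$), $D$ equals $U-1$ on the kernel of $(U-1)^2$ and vanishes on the kernel of $U-\sigma$. Hence $D=(U-1)+(U-1)^2/(1-\sigma)$ on $V$, and

$$
\begin{gathered}
DF=0,\qquad D^2V=0,\\
Da=\kappa\,(b^*-b)+(1+\kappa)(a^*/\sigma-a),\qquad \kappa=\frac{\rho_n-1}{1-\sigma}.
\end{gathered}\tag{17}
$$

Finally, Eq. (10) lets us write $D$ as a finite sum $\sum_\lambda D_\lambda$, where $D_\lambda$ shifts frequencies by $\lambda$. Comparing frequencies in the Leibniz rule shows that each $D_\lambda$ is itself a derivation. Each $D_\lambda$ maps every $V$ into itself. All these derivations extend to ratios by the quotient rule.

## IV. Uniqueness of the Factorization

We now assume Eq. (4) and cancel identical leads from its two sides, one class at a time.

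Candidates for cancellation come from the following *matching rule*. Suppose that a derivation $d$ satisfies $d^2F=0$ for every lead in (4). Applying $\sum_mx^md^m/m!$ to (4) gives

$$
\prod_i(F_i+x\,dF_i)=\prod_j(F'_j+x\,dF'_j). \tag{18}
$$

Both sides are polynomials in $x$ over the field of fractions of $\mathcal A$, so they have the same roots. Hence each lead with $dF\ne0$ has a partner on the other side with $dF/F=dF'/F'$. The task is to show that partners are identical.

### A. Criteria for the Equality of Two Leads

For two leads we set $\phi=a/a'$, which has the frequency $\alpha_n-\alpha'_{n'}$. Taking the component of frequency $\alpha_n+\alpha'_{n'}+\lambda$ in $F'D_\lambda F=FD_\lambda F'$ shows that

$$
D_\lambda(F/F')=0\quad\Longrightarrow\quad D_\lambda a=\phi\,D_\lambda a'. \tag{19}
$$

**Criterion 1.** *If $F=\phi F'$ and $\phi^*/\phi$ is constant, the two leads are identical.*

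The ratio $\phi^*$ has the frequency opposite to that of $\phi$, so this frequency must vanish. Comparing components in $F=\phi F'$ gives $n=n'$, $\alpha_c=\alpha'_c$ and $\Phi_c=\phi\,\Phi'_c$. By (9), the difference $t_c-t'_c$ is then independent of $c$.

By (6), $\phi=F/F'\to1$ as $k\to0^+$, so the constant $\phi^*/\phi$ equals one and $\phi$ is real for $k>0$. Hence $\operatorname{Im}F/\operatorname{Im}F'\to1$, and (6) gives $\tau=\tau'$. Therefore $t_c=t'_c$ for all $c$.

**Criterion 2.** *Suppose that $a^*$ occurs in $Da$ and $a'^*$ occurs in $Da'$, both with non-zero coefficients. If $D_\lambda(F/F')=0$ for $\lambda=-2\max(\alpha_n,\alpha'_{n'})$, the two leads are identical.*

We may assume that $\alpha_n\ge\alpha'_{n'}$. The frequencies in $V$ lie between $-\alpha_n$ and $\alpha_n$, so $D_\lambda F=D_\lambda a$, which is a non-zero multiple of $a^*$. Then $D_\lambda F'\ne0$ as well. This is possible only if $\alpha'_{n'}=\alpha_n$, in which case $D_\lambda F'$ is a multiple of $a'^*$. It follows that $F=C\phi^*F'$ for some constant $C$. The top components give $\phi=C\phi^*$, and Criterion 1 applies.

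### B. Leads of Integer Weight

This class contains all GUE leads and the GOE leads with an even number of channels. By (16) and (17), $D^2F=0$ for every lead, and $DF\ne0$ exactly when the weight is an integer. The matching rule with $d=D$ gives each lead of integer weight a partner of integer weight with $W/F=W'/F'$, that is,

$$
FF'^*=F^*F'. \tag{20}
$$

The top components of (20) give

$$
\Phi_1^*=\phi\,\Phi_1'^*,\qquad \alpha_1+\alpha_n=\alpha'_1+\alpha'_{n'}\equiv s. \tag{21}
$$

For $\lambda\le-s$ we have $D_\lambda F^*=0$, because the frequencies of $D_\lambda F^*$ would lie below $-\alpha_n$. Likewise $D_\lambda F'^*=0$. Since $F/F'=F^*/F'^*$, we conclude that

$$
D_\lambda(F/F')=0\qquad\text{for all }\lambda\le-s. \tag{22}
$$

We now sum (19) over $\lambda\le-s$. This selects exactly the negative-frequency parts of $Da$ and $Da'$, so (16) gives

$$
\kappa\,b^*+(1-\kappa)a^*=\phi\left[\kappa'b'^*+(1-\kappa')a'^*\right]. \tag{23}
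$$

Up to an exchange of the two leads, there are three cases.

*(i) $\kappa\ne1$ and $\kappa'\ne1$.* Since $2\max(\alpha_n,\alpha'_{n'})\ge s$, Eq. (22) and Criterion 2 show that the leads are identical.

*(ii) $\kappa=\kappa'=1$.* Eq. (23) reads $b^*=\phi\,b'^*$, so that $F=\phi\,a'+\phi^*b'$. Substituting this into (20), we find

$$
(\phi-\phi^*)\,(a'a'^*-b'b'^*)=0 .
$$

The second factor is non-zero by (12). Hence $\phi=\phi^*$ and $F=\phi F'$, and Criterion 1 applies.

*(iii) $\kappa\ne1$ and $\kappa'=1$.* This case cannot occur. A lead of integer weight with a single $\alpha$ has $\kappa=0$, so $n'\ge2$. By (21), the right side of (23) then has the component $\Phi_1^*$ at frequency $-\alpha_1$. If $n\ge2$, the left side has the component $\kappa\,\Phi_1^*$ there, which contradicts $\kappa\neq1$. If $n=1$, Eq. (23) reads $a^*=\phi\,b'^*$. Together with $a=\phi\,a'$, this gives $a'a'^*=b'b'^*$, which contradicts (12).

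Partners are therefore identical. We cancel them and repeat the argument until no lead of integer weight remains on either side of (4).

### C. Leads of Non-Integer Weight

This class contains the GOE leads with an odd number of channels. Here $DF=0$, so $D$ itself gives no information. We use instead the derivations

$$
d_y=\sum_\lambda e^{y\lambda}D_\lambda=E_yDE_y^{-1},\qquad y\ \text{real}, \tag{24}
$$

where $E_y$ multiplies $\mathcal A_\lambda$ by $e^{y\lambda}$. The map $E_y$ preserves each $V$. By (17), we therefore have $d_y^2F=0$ for every remaining lead.

Consider a lead with $n\ge2$. In (17) the coefficients $\kappa$ and $1+\kappa$ cannot both vanish, so $Da\ne0$. Some $D_\lambda a$ is then non-zero, and so is $D_\lambda F$, of which it is a component. A non-trivial finite combination of the functions $e^{y\lambda}$ has only finitely many real zeros. Hence $d_yF\ne0$ for all but finitely many $y$.

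For each such $y$ the matching rule supplies a partner, and one partner must occur for infinitely many $y$. For this partner, $\sum_\lambda e^{y\lambda}D_\lambda(F/F')$ vanishes at infinitely many real $y$. Therefore

$$
D_\lambda(F/F')=0\qquad\text{for all }\lambda. \tag{25}
$$

Summing (19) over all $\lambda$ gives $Da/a=Da'/a'$. By (17), the zero-frequency part of this identity is $\kappa=\kappa'$. If $\kappa\ne-1$, Criterion 2 shows that the leads are identical. If $\kappa=-1$, the identity becomes

$$
b-b^*=\phi\,(b'-b'^*). \tag{26}
$$

The left side is non-zero, and both differences are purely imaginary for $k>0$. Hence $\phi=\phi^*$, and $\phi$ has frequency zero. The positive-frequency part of (26) is $b=\phi\,b'$, so $F=\phi F'$ and Criterion 1 applies.

All leads with $n\ge2$ can thus be cancelled.

### D. Equivalent and Uncorrelated Channels

The remaining leads have $F=f_\tau(\alpha z)$ with non-integer $\tau$. We cancel any that are common to both sides, so that the two sides have no lead in common.

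We first show that every remaining $\tau$ is a half-integer. The ratio $Q=F^*/F$ has frequency $-2\alpha$, and the second relation in (15) can be written as

$$
U^2F=-\sigma F\,(1-\eta\,Q),\qquad \eta=1+1/\sigma .
$$

We apply $U^2$ to (4) and divide by (4). The zero-frequency parts show that the constant prefactors agree, and so

$$
\prod_i(1-\eta_iQ_i)=\prod_j(1-\eta'_jQ'_j). \tag{27}
$$

Suppose that some lead has $\eta\ne0$, and let $\alpha$ be the smallest value among such leads on either side. The component of (27) at frequency $-2\alpha$ is a linear relation among the functions $Q$ with this $\alpha$ and distinct weights $\tau$. The relation is non-trivial, because no lead occurs on both sides.

By (6), however, $Q-1\simeq-2iCk^{2\tau}$ as $k\to0^+$. The coefficients in the relation must therefore sum to zero, so the same relation holds for the functions $Q-1$. This is impossible, since they vanish with distinct powers of $k$. Hence every $\eta$ is zero, and every remaining weight has the form $\tau=m+\frac12$ with an integer $m\ge0$.

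For these weights,

$$
f_{m+1/2}(z)=e^{-z}\,\theta_m(z)/\theta_m(0),\qquad \theta_m(z)=\sqrt{2/\pi}\;z^{m+1/2}e^zK_{m+1/2}(z),
$$

where $\theta_0=1$, $\theta_1=z+1$, $\theta_2=z^2+3z+3,\dots$ are the reverse Bessel polynomials. We shall tell them apart by their zeros. The motion of the zeros of $K_\tau$ with $\tau$ has been studied before [17], and we prove directly the one property that we need.

Let $\varphi_m$ be the smallest argument in $(\pi/2,\pi]$ of a zero of $\theta_m$. We have $\varphi_1=\pi$ and $\varphi_2=5\pi/6$. We claim that $\varphi_m$ exists for all $m\geq1$ and that

$$
\varphi_1>\varphi_2>\varphi_3>\cdots. \tag{28}
$$

To prove this, consider the rational function

$$
r(z)=\frac{\theta_{m+1}(z)}{\theta_m(z)}=m+\frac12-z\frac{d}{dz}\log K_{m+1/2}(z).
$$

It has a simple pole at each zero of $\theta_m$, equals $2m+1$ at the origin and diverges at infinity. On the positive imaginary axis it is finite and not real, because the Wronskian of $J_{m+1/2}$ and $Y_{m+1/2}$ does not vanish. Bessel's equation gives

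$$
z\frac{dr}{dz}=r^2-(2m+1)r-z^2. \tag{29}
$$

Start from a zero of $\theta_m$ in the open second quadrant, and follow the curve on which $r$ is real and increases from $-\infty$. In this quadrant $\operatorname{Im}z^2<0$, so the right side of (29) has a positive imaginary part on the curve. The curve therefore meets no critical point of $r$, and $\arg z$ strictly decreases along it. In particular it moves away from the negative real axis. As long as $r\le0$, it cannot approach the origin, infinity or the positive imaginary axis. It therefore reaches $r=0$ inside the quadrant, at a zero of $\theta_{m+1}$ with a smaller argument. This proves (28) by induction from $m=2$.

Suppose now that the largest $m$ remaining in (4) is at least one. Among the leads with this $m$ on either side, choose one with the smallest $\alpha$. Let $z_0$ be the outermost zero of $\theta_m$ on the ray $\arg z=\varphi_m$. The chosen factor vanishes at $z_0/\alpha$, so some factor on the other side vanishes there too. By (28), that factor has the same $m$. It has $\alpha'\ge\alpha$ by the choice of $\alpha$, and $\alpha'\le\alpha$ by the choice of $z_0$. The two sides thus share a lead, which is a contradiction.

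Only Porter-Thomas leads are left, which proves (a). For these, Eq. (4) reads $\exp(-z\sum\alpha)=\exp(-z\sum\alpha')$, which proves (b). This completes the proof of the theorem.

## V. Consequences for Measurements and Conclusions

Peak heights are usually quoted in units of their average. Since $g$ is homogeneous in the widths, the distribution of $g/\overline g$ determines both spectra up to a common factor and an exchange of the leads, apart from the exceptional case. In that case the distribution is Porter-Thomas for every asymmetry of the leads. The same two one-channel leads do reveal their asymmetry once time-reversal symmetry is fully broken.

The theorem also decides when $P(g)$ reveals the symmetry class. By (2), a GUE eigenvalue $w^2$ of multiplicity $m$ gives the same $\alpha_c$ and $t_c$ as a GOE eigenvalue $w^2/2$ of multiplicity $2m$. The theorem shows that this is the only way in which the two classes can agree. *A GOE dot has the peak distribution of some GUE dot, both with uncorrelated leads, if and only if every eigenvalue of its $M^l$ and $M^r$ has even multiplicity.* In particular, a GOE dot with an odd number of channels in either lead cannot be imitated by any such GUE dot.

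In a dot with reflection symmetry $g=\Gamma/2$, and in the limit of very asymmetric leads $g$ reduces to the smaller width [6]. Both situations correspond to $p=1$. Taking $q=2$, we see that their peak distributions differ from that of every dot with two uncorrelated leads of finite strength, unless all the leads involved are Porter-Thomas.

There is a statistical consequence as well. The function $f_\tau(\alpha|x|)$ is the characteristic function of a scaled Student variable with $2\tau$ degrees of freedom [10]. The distribution of a finite positive linear combination of independent Student variables therefore determines all its coefficients and degrees of freedom, except that Cauchy terms merge.

Small peaks are often lost in noise, but in principle they are not needed. As in Section III A, we can write $g=SB$, where $S$ is a gamma variable of shape $\nu=\tau^l+\tau^r$ and $B$ is positive and independent of $S$. Then

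$$
P(g)=\frac{g^{\nu-1}}{(\nu-1)!}\;\overline{B^{-\nu}e^{-g/B}}
$$

is analytic for $\operatorname{Re}g>0$. Its shape on any interval therefore determines it completely.

Finitely many moments also suffice if the leads are bounded in advance. Fix $\beta$, an upper bound on the channel numbers and a compact interval of positive eigenvalues, and exclude the exceptional case. For each choice of channel numbers in two dots, let $\delta_j$ be the difference of their $j$-th moments. The $\delta_j$ are holomorphic functions of the eigenvalues in the region $|\arg w^2|<\pi/4$. For positive eigenvalues they all vanish only when the distributions agree, since $g\le\Gamma^l$ has an exponentially bounded tail.

A decreasing sequence of analytic sets becomes stationary on every compact set [18]. Hence there is a $J$ for which the first $J$ moments determine the channel numbers and the spectra. The Łojasiewicz inequality [19] states that, on a compact set, the modulus of a real analytic function is bounded below by a multiple of a power of the distance to its zero set. Applied to $\sum_{j\le J}\delta_j^2$, it shows that the spectra depend Hölder continuously on these moments. This argument gives no value for $J$ or for the Hölder exponent, so we make no claim about the number of peaks needed in practice.

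The result depends on both assumptions of the model. If the leads are fully correlated, with $\Gamma^r=x\Gamma^l$, then $P(g)$ depends only on $xM^l/(1+x)$, and the two leads cannot be separated. Uniqueness can also fail for width distributions closely related to those of random matrix theory. A lead with $\alpha_{1,2}=u\mp v$ and $t_1=t_2=\nu+\frac12$, where $0<v<u$ and $\nu>0$, has

$$
P(\Gamma)\propto\Gamma^\nu e^{-(u^2+v^2)\Gamma}I_\nu(2uv\Gamma).
$$

If the factor $\Gamma^\nu$ is replaced by $\Gamma^{-1}$, the transform (3) becomes proportional to $I_\nu(vz)K_\nu(uz)$. Two such modified leads with the same $\nu$ can exchange their values of $v$ without changing $P(g)$, provided both values of $v$ lie below both values of $u$.

In summary, for Gaussian amplitudes and uncorrelated leads in a known symmetry class, the eigenvalues that determine the peak distribution can also be recovered from it, with one exception. We have not treated the crossover between the two symmetry classes or partial correlations between the leads. In both situations the two widths are dependent, and the factorization (4) is no longer available.
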